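# Singularity of the solution of the vector Dyson equation for critical staircases of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vector Dyson equation $-1/m=z+Sm$ for a bounded symmetric kernel supported in a staircase region containing the anti-diagonal $x+y=1$. The staircase may have infinitely many steps or a curved boundary. We assume that the kernel is bounded below on the part of the staircase where $x+y>1-\delta$, and that it satisfies a variation bound, which holds for piecewise $C^2$ kernels. We find the asymptotics of every component of $m$ as $z\to0$ in the upper half-plane. The leading behaviour of the density of states at zero depends on the values of the kernel only through a rescaling of the energy. Every power $|E|^{-\sigma}$ with $0<\sigma<1$ occurs, and so does $|E|^{-1}|\log|E||^{-p}$ for every $p\ge2$. For $n$-step matrices sampled from a positive $C^2$ function we find the transition from the power law to the logarithmic law. For a fixed number of non-constant blocks we prove convergence at a rate independent of the block size.

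## 1. Set-up and main results.

Let $H$ be a Hermitian random matrix whose entries are centred and independent up to symmetry. The deterministic approximation to the diagonal of its resolvent is given by the vector Dyson equation (VDE). To leave the number of blocks of $H$ unrestricted, we use a continuous index set:
$$-\frac1{m(x,z)}=z+\int_0^1s(x,y)m(y,z)\,dy,\qquad x\in(0,1],\ z\in\mathbb H.\tag{1.1}$$
Here $\mathbb H$ is the upper half-plane and $s\ge0$ is bounded, measurable and symmetric. An $n\times n$ matrix $(s_{jk})$ corresponds to the kernel equal to $ns_{jk}$ on $I_j\times I_k$, where $I_k=(\frac{k-1}n,\frac kn]$.

By [1, Theorem 2.1], (1.1) has a unique bounded solution with values in $\mathbb H$. It is holomorphic in $z$ in the supremum norm, and each $m(x,\cdot)$ is the Stieltjes transform of a symmetric probability measure. The self-consistent density of states $\rho$ is the measure with Stieltjes transform $\langle m\rangle=\int_0^1m\,dx$.

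**Definition 1.1.** A *staircase* is a closed symmetric set $D\subset[0,1]^2$ which contains the anti-diagonal and contains $[0,a]\times[0,b]$ whenever $(a,b)\in D$. We put
$$g(x)=\max\{y:(x,y)\in D\},\qquad w(x)=x+g(x)-1\in[0,x].$$
The *boundary* $\Gamma$ is the set of $(a,b)\in D$ for which $(a,1]\times(b,1]$ does not meet $D$. We call $a$ a *contact point* if $(a,1-a)\in\Gamma$.

Contact points in $(0,1)$ correspond to critical zero blocks. We denote by $D_n$ the closure of $\bigcup_{j+k\le n+1}I_j\times I_k$. Fix $L\ge1$ and $0<\delta\le1$.

**Assumption 1.2.** The kernel vanishes outside a staircase $D$, satisfies $s\le L$, and satisfies $s\ge1/L$ on $D\cap\{x+y>1-\delta\}$.

**Assumption 1.3.** There is a measure $\Lambda$ on $(0,1)$ of mass at most $L$ such that for $(a,b)\in D$, $0<x\le a$ and $0<y\le b$,
$$|s(x,b)-s(a,b)|\le\Lambda[x,a),\qquad |s(x,y)-s(x,b)-s(a,y)+s(a,b)|\le\Lambda[x,a)\,\Lambda[y,b).$$

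For example, split $(0,1]$ into finitely many intervals $(t_{k-1},t_k]$. Suppose that on the part of $D$ in each product of two intervals, $s$ agrees with a function in $C^2([0,1]^2)$. Then Assumption 1.3 holds, for large $L$, with $\Lambda=C(dx+\sum_k\boldsymbol\delta_{t_k})$, where $\boldsymbol\delta_t$ is the unit mass at $t$.

**Convention 1.** Limits $z\to0$ are taken in $\mathbb H$, with no restriction on the angle. Logarithms and powers are principal. By $\rho(E)$ we mean any limit point of $\pi^{-1}\operatorname{Im}\langle m(E+iy)\rangle$ as $y\downarrow0$.

**Convention 2.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$ and $\delta$ unless stated otherwise. In particular they do not depend on $D$. We write $X\sim Y$ if $X/Y\to1$.

For $\zeta\notin(-\infty,0]$ define
$$\Theta_\zeta(x,a)=\int_x^a\frac{dy}{w(y)+\zeta},\qquad \Psi(\zeta)=\Theta_\zeta(0,1)-\log\zeta .$$
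These functions depend only on $D$, and $\Psi$ is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. Put $J(z)=-z(z+\langle m(z)\rangle)$. We can now state the results.

**Theorem 1.4.** *Under Assumptions 1.2 and 1.3 we have $J(z)\to0$ and $\limsup|\arg J(z)|\le\pi/2$ as $z\to0$. There are $K_0\in\mathbb R$ and a positive function $c$, with $|K_0|+|\log c(x)|\lesssim1$, such that*
$$K(z):=\Psi(J(z))+2\log(-iz)\longrightarrow K_0\tag{1.2}$$
*and, for every $x\in(0,1]$,*
$$Q(x,z):=m(x,z)\,\frac{w(x)+J(z)}{z}\,e^{-\Theta_{J(z)}(0,x)}\longrightarrow c(x).\tag{1.3}$$

**Corollary 1.5.** *Under the same assumptions $\rho$ is absolutely continuous near zero. Let $\rho_D$ be the density for the kernel $\mathbf 1_D$, put $\kappa=e^{-K_0/2}$, and define $r_E>0$ by $\Psi(r_E)=2\log(1/|E|)$. Then, as $E\to0$,*
$$\rho(E)\sim\kappa\,\rho_D(\kappa E),\qquad \rho(E)\asymp\frac1{|E|\,|\Psi'(r_E)|}.\tag{1.4}$$
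*In the second relation $\asymp$ can be replaced by $\sim$ if $r_E|\Psi'(r_E)|\to\infty$. This is the case whenever there are infinitely many contact points.*

**Corollary 1.6.** *Let Assumptions 1.2 and 1.3 hold.*

1. *Let $\Gamma$ consist of finitely many segments and have finitely many contact points. Call a non-vertical segment active if one of its ends lies on the anti-diagonal. Put $\gamma=1+\sum1/|w'|$, where the sum is over the active segments. Let $\gamma(x)=\sum1/|w'|$, where the sum is over the active segments whose contact point is less than $x$. If $x$ is not a contact point, then*
$$m(x,z)\,z^{-(1-2\gamma(x)/\gamma)}\to c_1(x)e^{i\pi\gamma(x)/\gamma},\qquad c_1(x)>0.$$
*Moreover, $|E|^{1-2/\gamma}\rho(E)$ has a positive finite limit.*

2. *Suppose that $|\{w\le t\}|\sim A_0t^\alpha$ as $t\downarrow0$, with $A_0>0$ and $0\le\alpha<1$. Put $A_1=A_0\pi\alpha/\sin\pi\alpha$, with $A_1=A_0$ for $\alpha=0$. Then*
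$$\rho(E)\sim\frac{A_1^{1/(1-\alpha)}}{(1-\alpha)|E|}\Big(2\log\frac1{|E|}\Big)^{-\frac{2-\alpha}{1-\alpha}}.$$

For $D=D_n$ we have $\gamma=n+1$ and $\gamma(x)=k$ inside $I_k$. For constant blocks, part 1 is then the main theorem of Kolupaiev [8, Theorem 1.3], whose hypothesis is Assumption 1.2 with $\delta=1/n$.

If $\Gamma$ consists of two segments meeting at $(q,q)$, with $\frac12<q<1$, then $\rho(E)\sim C|E|^{-(1-q)/q}$. So every exponent in $(0,1)$ occurs. For the triangle $x+y\le1$, part 2 gives $\rho(E)\sim(4|E|\log^2|E|)^{-1}$ for every admissible kernel. Each $\alpha\in(0,1)$ is realised by the staircase $x+y-1\le\frac12|x-y|^{1/\alpha}(1-|x-y|)$.

The closest earlier result besides [8] is due to Krüger and Renfrew [9]. For every fixed finite matrix for which $\rho$ has no atom, they proved $\rho(E)\sim C|E|^{-\ell/(\ell+2)}$ with an integer $\ell\ge0$, and expanded $m$ in fractional powers of $z$. Their constants depend on the matrix. Their zero patterns need not be staircases, so their theorem is not contained in ours. Kargin [7] obtained exponents of the same form for binary matrix semicircles. Ebke and Krüger [6] found the microscopic density for Gaussian models with at most $3\times3$ blocks.

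For constant variances, the limiting law was found by Dykema and Haagerup [5] for the triangle and by Cunden, Ligabò and Monni [4] for $D_n$. Bisi and Cunden [2] treated finite self-conjugate Young diagrams. For finite diagrams the law is determined by the diagonal sequence [3], a discrete counterpart of the distribution of $w$. When $s=\mathbf 1_D$, equation (1.1) reduces to an ordinary differential equation, as in [10] for the triangle. The content of Theorem 1.4 lies in variable kernels, where this reduction is not available.

Our estimates also allow the number of blocks to grow.

**Theorem 1.7.** (Growing number of blocks.) *Let $\sigma\in C^2([0,1]^2)$ be symmetric and positive. Let $\rho_n$ correspond to the matrix with $s_{jk}=n^{-1}\sigma(j/n,k/n)$ for $j+k\le n+1$ and $s_{jk}=0$ otherwise. If $n\to\infty$, $E\to0$ and $\log(1/|E|)=o(n^2)$, then*
$$\rho_n(E)\sim\frac1{4n^2|E|\sinh^2\big(n^{-1}\log|E|\big)}.$$

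For $D_n$ with fixed $n$, no regularity is needed.

**Theorem 1.8.** (Non-constant block case.) *Let Assumption 1.2 hold with $D=D_n$. There is a positive function $c_1\asymp1$ such that for $x\in I_k$ and small $|z|$,*
$$m(x,z)\,z^{-\left(1-\frac{2k}{n+1}\right)}=c_1(x)e^{\frac{i\pi k}{n+1}}\Big(1+O\big(|z|^{\frac1{2n+2}}\big)\Big).$$
*The constants and the neighbourhood of zero depend only on $n$, $L$ and $\delta$.*

For blocks of size $N$, [8, Theorem 1.5] gives bounds on the moduli with constants independent of $N$, and [9, Proposition 4.1] gives convergence for each fixed $N$. Theorem 1.8 makes the convergence uniform in $N$.

Section 2 treats the imaginary axis. In Sections 3 and 4 we compare $m(z)$ with $m(i\eta)$ under technical assumptions. These are removed in Section 5, where Theorem 1.4 is proved. Section 6 contains the proofs of the corollaries and of Theorem 1.7, and Section 7 proves Theorem 1.8.

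Two ingredients come from earlier work. Lemma 2.2 is a continuous form of the subtraction of complementary rows in [8, 9]. Inequality (3.4) is the bound on the saturated self-energy operator from [1], which was used in [8] to align phases.

## 2. The solution on the imaginary axis and the shape of the staircase.

We add the point $0$ to the index set and put $s(0,\cdot)=s(\cdot,0)=1$. We also add $L\boldsymbol\delta_0$ to $\Lambda$. The inequalities of Assumption 1.3 then remain valid when some arguments are zero.

For $0<\eta\le1$ write $m(x,i\eta)=iv(x)$, so that $v>0$. Define
$$\mathsf m=z\boldsymbol\delta_0+m(x,z)\,dx,\qquad \mathsf v=\eta\boldsymbol\delta_0+v\,dx,\qquad U(a)=\mathsf v[0,a],\qquad \mu_a=\frac{\mathsf v|_{[0,a]}}{U(a)},$$
$$r=J(i\eta)=\eta U(1)=\eta^2+\int\frac{\eta^2}{E^2+\eta^2}\,\rho(dE).$$
Note that $r$ increases with $\eta$. A measure written as an argument of $s$ means integration in that argument. The aim of this section is the following uniform bound.

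**Proposition 2.1.** *Under Assumptions 1.2 and 1.3, for $0<\eta\le1$,*
$$U(a)\asymp\eta\, e^{\Theta_r(0,a)},\qquad |K(i\eta)|\lesssim1,\qquad Q(x,i\eta)\asymp1.$$
*Moreover, $r\to0$ as $\eta\to0$, uniformly in $D$.*

The next two lemmas use only Assumption 1.2.

**Lemma 2.2.** *For $(a,b)\in\Gamma$ and $z\in\mathbb H$,*
$$-\iint_{[0,a]\times[0,b]}s\,d\mathsf m\,d\mathsf m=a+b-1+J(z).\tag{2.1}$$

**Proof of Lemma 2.2:** Every complex measure $\mathsf G$ concentrated on $D$ satisfies
$$\mathsf G([0,a]\times[0,b])=\mathsf G([0,a]\times[0,1])-\mathsf G([0,1]\times(b,1]).\tag{2.2}$$
By (1.1), both marginals of $-s\,\mathsf m\otimes\mathsf m$ equal $dx+J\boldsymbol\delta_0$. ∎

**Lemma 2.3.** *For $a\ge\delta/4$ we have $\int_{a-\delta/4}^av\gtrsim U(a)$.*

**Proof of Lemma 2.3:** The equation gives $v\le1/\eta$, and hence $v\ge\eta/(2L)$. It is therefore enough to show that the integral is $\gtrsim v(x_0)$ for each $x_0\in(0,a-\delta/4]$. Put
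$$\theta=\frac{\delta^2}{128L^2},\quad k_0=\lceil16/\delta\rceil,\quad \lambda_k=\theta^kv(x_0),\quad B_k=\{v\ge\lambda_k\},\quad B_k^+=\big(B_k+(0,\delta)\big)\cap(0,1).$$
We may assume $\lambda_{k_0}\ge\eta$, since otherwise $v(x_0)\lesssim\eta$.

For $x\in B_k$, the equation and Assumption 1.2 give
$$\int_{(x,x+\delta)\cap(0,1)}v(1-y)\,dy\le L/\lambda_k.$$
A compact subset of $B_k^+$ is covered by at most $4/\delta$ such intervals, because a minimal subcover has multiplicity at most two. So $Y=1-B_k^+$ satisfies $\int_Yv\le4L/(\delta\lambda_k)$.

Integrate the identity $1=v(y)\big(\eta+\int s(x,y)v(x)dx\big)$ over $y\in Y$. The points $x\in B_{k+1}$ contribute at most $|B_{k+1}|$, by the same identity at $x$. Hence, for $k<k_0$,
$$|B_k^+|\le|B_{k+1}|+(\eta+L\lambda_{k+1})\int_Yv\le|B_{k+1}|+\delta/16.$$
Choose $k<k_0$ with $|B_{k+1}|\le|B_k|+\delta/16$. The set $B_k\setminus B_k^+$ is finite, so $|B_k^+\setminus B_k|\le\delta/8$.

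Suppose that some $y\in(x_0,1)$ is not in $B_k^+$, and let $y_0=\sup(B_k\cap(0,y))$. Then $(y_0,y_0+\delta)\subset B_k^+\setminus B_k$, which is impossible. Thus $v\ge\lambda_k\gtrsim v(x_0)$ on $(x_0,1)$ outside a set of measure at most $\delta/8$. ∎

Put $W_a=(a-\delta/2,a]\cap[0,1]$. If $(a,b)\in\Gamma$, then $s\ge1/L$ on $W_a\times W_b$. Lemma 2.3 therefore gives
$$\mathsf v(W_a)\asymp U(a),\qquad s(a,\mu_b)\asymp s(\mu_a,\mu_b)\asymp1.\tag{2.3}$$
For $a\in(0,1]$ and $b=g(a)$, equations (1.1) and (2.1) read
$$1=v(a)U(b)\,s(a,\mu_b),\qquad w(a)+r=U(a)U(b)\,s(\mu_a,\mu_b).\tag{2.4}$$
Consequently
$$v(a)U(g(a))\asymp1,\qquad U(a)U(g(a))\asymp w(a)+r,\qquad \frac{v(a)}{U(a)}\asymp\frac1{w(a)+r}.\tag{2.5}$$

**Proof of Proposition 2.1:** Divide the two identities in (2.4). By (2.3) and Assumption 1.3,
$$\Big|\frac1{w(a)+r}-\frac{v(a)}{U(a)}\Big|\lesssim\frac{v(a)}{U(a)}\int\Lambda[x,a)\,\mu_a(dx)=\frac{v(a)}{U(a)^2}\int_{[0,a)}U(x)\,\Lambda(dx).$$
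Since $\int_x^1vU^{-2}\le1/U(x)$, the integral of the right side over $a$ is at most $2L$. This proves the estimate for $U$. The bound on $K$ follows from $r=\eta U(1)$, and the bound on $Q$ from (2.5). Finally, $1/r-\log r\ge\Psi(r)\ge2\log(1/\eta)-C$, so $r\to0$ uniformly. ∎

For $s=\mathbf 1_D$ the left side of the last display vanishes, so $K(i\eta)=0$.

## 3. Local constancy of the ratio of two solutions.

In this section we use Assumption 1.2 but not Assumption 1.3. Write $J=J(z)$ and define $f$ by $\mathsf m=if\mathsf v$, that is,
$$f(0)=\frac z{i\eta},\qquad f(x)=\frac{m(x,z)}{m(x,i\eta)}\quad(x>0).$$
For $x>0$, the measure $P_x(dy)=v(x)s(x,y)\mathsf v(dy)$ is a probability measure on $[0,g(x)]$, and (1.1) becomes
$$\frac1{f(x)}=\int f\,dP_x.\tag{3.1}$$

**Assumption 3.1.** One of the following holds.

- **(R)** $z=i\tilde\eta$ with $0<\tilde\eta\le\eta$. In this case we put $\tilde r=J\le r$.
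- **(C)** $|z|=\eta$ and $\sup|\log|f||\le M$. In this case we put $\tilde r=r$ and allow constants to depend on $M$.

No bound on $f$ is assumed in case (R). Put $V(a)=|\mathsf m|[0,a]$. In both cases $|J|\le|z|V(1)\lesssim r$, and (2.3) and (2.5) give
$$|\mathsf m|(W_a)\asymp V(a),\quad |m(a)|V(g(a))\asymp1,\quad V(a)V(g(a))\asymp w(a)+\tilde r,\quad \frac{|m(a)|}{V(a)}\asymp\frac1{w(a)+\tilde r}.\tag{3.2}$$
Define
$$\vartheta(b)=\int_{(b-\sqrt r)_+}^b\frac{dy}{w(y)}\in[0,\infty].$$

**Proposition 3.2.** *Under Assumptions 1.2 and 3.1, if $r$ is small, then for every $b\in[0,1]$ there is $c_b\in\mathbb C$ with*
$$\int_{[0,b]}|f-c_b|\,d\mathsf v\lesssim\big(r^{1/4}+\vartheta(b)\big)V(b).$$

Call $b$ *good* if $w(b)\ge\sqrt r$. We first treat the set $W_b$ for a good point.

**Lemma 3.3.** *If $b$ is good and $r$ is small, there is $c_b$ with*
$$\int_{W_b}|f-c_b|\,d\mathsf v\lesssim r^{1/4}V(b),\qquad |c_b|U(b)\lesssim V(b).\tag{3.3}$$

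**Proof of Lemma 3.3:** The imaginary part of (1.1) gives $|m(x)|^2\int s(x,y)\operatorname{Im}m(y)\,dy\le\operatorname{Im}m(x)$. We also have
$$2|m(x)m(y)|\le|m(x)|^2\frac{\operatorname{Im}m(y)}{\operatorname{Im}m(x)}+|m(y)|^2\frac{\operatorname{Im}m(x)}{\operatorname{Im}m(y)}.$$
It follows that
$$\iint_{(0,1]^2}s(x,y)|m(x)m(y)|\,dx\,dy\le1.\tag{3.4}$$

Let $\mathsf P=s\,\mathsf v\otimes\mathsf v$ and $\xi=f(x)f(y)$. The marginals of $\mathsf P$ are $dx+r\boldsymbol\delta_0$, and those of $\xi\mathsf P$ are $dx+J\boldsymbol\delta_0$. By (3.4), the mass of $|\xi|\mathsf P$ is at most $1+2|z|V(1)$. Hence
$$\int(|\xi|-\operatorname{Re}\xi)\,d\mathsf P\lesssim r.\tag{3.5}$$
In particular, the marginals of $(|\xi|-1)\mathsf P$ have total variation $O(r)$. Put $a=g(b)$.

**Step 1. The modulus.** Let $t$ be a median of $|f|$ with respect to $\mathsf v|_{W_a}$. Let $Y=\{|f|<1/t\}$, and let $X$ be either $\{|f|\ge t\}$ or $\{|f|>t\}$. The bound on the marginals gives
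$$\int(|\xi|-1)\big(\mathbf 1_X(x)-\mathbf 1_Y(y)\big)\,d\mathsf P\lesssim r.$$
The integrand is at least $\big|t|f(y)|-1\big|$ on $X\times Y^c$ and on $X^c\times Y$, and it vanishes elsewhere. Use the first choice of $X$ for $y\notin Y$ and the second for $y\in Y$. Restricting to $W_a\times W_b$ and using (2.3) and (2.5), we get
$$\int_{W_b}\big|t|f|-1\big|\,d\mathsf v\lesssim\frac r{U(a)}\lesssim\sqrt r\,U(b).$$
For small $r$ this implies $U(b)\lesssim tV(b)$. Thus $\int_{W_b}\big||f|-1/t\big|\,d\mathsf v\lesssim\sqrt r\,V(b)$.

**Step 2. The phase.** Put $u=f/|f|$. Then (3.5) says that $\iint s\,|u(x)u(y)-1|^2\,d|\mathsf m|\,d|\mathsf m|\lesssim r$. By (3.2), there is $x\in W_a$ with
$$\int_{W_b}\big|u-\overline{u(x)}\big|^2\,d|\mathsf m|\lesssim\frac r{V(a)}\lesssim\sqrt r\,V(b).$$
The Cauchy–Schwarz inequality and Step 1 give (3.3) with $c_b=\overline{u(x)}/t$. ∎

**Proof of Proposition 3.2:** We first show that for good $b$ the set $W_b$ in (3.3) can be replaced by $[0,b]$. We use induction on $\lfloor8b/\delta\rfloor$. If $b<\delta/2$, then $W_b=[0,b]$. Otherwise consider the interval $(b-\delta/4,b-\delta/8)$.

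Suppose it contains no good point. By (2.5) and (3.2), both $U(b-\delta/2)/U(b)$ and $V(b-\delta/2)/V(b)$ are at most $e^{-c/\sqrt r}$. So $[0,b-\delta/2]$ contributes $O(r^{1/4}V(b))$.

Suppose it contains a good point $b'$. The interval $(b'-\delta/4,b']$ lies in $W_b$, and its $\mathsf v$-measure is $\gtrsim U(b')$ by Lemma 2.3. On this interval we compare (3.3) with the induction hypothesis and find $|c_b-c_{b'}|U(b')\lesssim r^{1/4}V(b)$. Since $[0,b]=[0,b']\cup W_b$, the induction is complete.

Now let $b$ be arbitrary. If $\vartheta(b)\ge1$, take $c_b=0$. Otherwise $[(b-\sqrt r)_+,b]$ contains a point $b'$ which is good or equal to $0$. Take $c_b=c_{b'}$, with $c_0=f(0)$. By (2.5) and (3.2), the contribution of $(b',b]$ is at most
$$V(b)-V(b')+|c_{b'}|\big(U(b)-U(b')\big)\lesssim\vartheta(b)V(b).\qquad∎$$

## 4. Propagation along the boundary of the staircase.

We work under Assumptions 1.2, 1.3 and 3.1, with $r$ small. In case (C) we temporarily assume in addition that
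$$|\arg J|\le\frac{2\pi}3,\qquad \Big|\log\frac{|J|}r\Big|+\int_0^1\Big|\frac1{w+J}-\frac1{w+r}\Big|\,dx\le M.\tag{4.1}$$
The first condition implies $|t+J|\ge(t+|J|)/2$ for $t\ge0$. Define
$$\ell_t(a)=\int_{[0,a)}e^{-\Theta_t(x,a)}\Lambda(dx),\qquad \omega(b)=r^{1/4}+\min\{\ell_r(b),\vartheta(b)\},$$
$$\varepsilon=\sup_{0<t\le r}\int_0^1\frac{\ell_t(a)\,\omega(g(a))}{w(a)+t}\,da .$$
Note that $\ell_t\le\ell_r\le2L$ for $t\le r$.

**Proposition 4.1.** *Under these assumptions,*
$$e^{K(i\eta)-K(z)}=1+O(\varepsilon),\qquad \frac{Q(x,z)}{Q(x,i\eta)}=1+O\big(\varepsilon+\ell_r(x)\omega(g(x))\big).\tag{4.2}$$

**Proof of Proposition 4.1:** Put $\Phi(a)=\Theta_J(0,a)-\Theta_r(0,a)$ and $F=V/U$. In both cases
$$|w+J|\asymp w+\tilde r,\qquad F(a)\asymp|f(0)e^{\Phi(a)}|,\qquad |f(a)|F(g(a))\asymp1.\tag{4.3}$$
In case (C) this follows from the assumptions. In case (R) it follows from (2.5) and Proposition 2.1, applied at $\eta$ and $\tilde\eta$. Fubini's theorem and Proposition 2.1 also give
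$$\int\Lambda[x,a)\,\mu_a(dx)\lesssim\ell_r(a),\qquad \int\Lambda[x,a)|f(x)|\,\mu_a(dx)\lesssim F(a)\ell_{\tilde r}(a).\tag{4.4}$$

**Step 1. Approximate factorisation.** For $(a,b)\in\Gamma$ let $\Pi$ be the probability measure proportional to $s\,\mu_a\otimes\mu_b$. Define
$$A(a,b)=\int f(x)\,d\Pi,\qquad \beta(a,b)=\frac{\int s(a,y)f(y)\,\mu_b(dy)}{s(a,\mu_b)},\qquad \tau=\frac{a+b-1+J}{a+b-1+r}.$$
By symmetry $\int f(y)\,d\Pi=A(b,a)$. By Lemma 2.2, $\int f(x)f(y)\,d\Pi=\tau$. By (3.1), $\beta(a,g(a))=1/f(a)$ for $a>0$.

Put $\Delta(x,y)=s(x,y)-s(x,b)s(a,y)/s(a,b)$. Then
$$\Delta=\big[s(x,y)-s(x,b)-s(a,y)+s(a,b)\big]-\frac{(s(x,b)-s(a,b))(s(a,y)-s(a,b))}{s(a,b)}.$$
Since $s(a,b)\ge1/L$, we get $|\Delta|\lesssim\Lambda[x,a)\Lambda[y,b)$. The definition of $\beta=\beta(a,b)$ gives, for every bounded $h$,
$$s(\mu_a,\mu_b)\int h(x)(f(y)-\beta)\,d\Pi=\iint\Delta(x,y)h(x)(f(y)-\beta)\,\mu_a(dx)\mu_b(dy).$$

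We bound $\int\Lambda[y,b)|f-\beta|\,d\mu_b$ in two ways. It is $\lesssim F(b)\ell_r(b)$, by (4.4) and $|\beta|\lesssim F(b)$. It is also $\lesssim F(b)(r^{1/4}+\vartheta(b))$, by Proposition 3.2 and $|\beta-c_b|\lesssim\int|f-c_b|\,d\mu_b$. So it is $\lesssim F(b)\omega(b)$. Taking $h=f$ and $h=1$, we obtain
$$|\tau-A(a,b)\beta(a,b)|\lesssim F(a)F(b)\ell_{\tilde r}(a)\omega(b),\qquad |A(b,a)-\beta(a,b)|\lesssim F(b)\ell_r(a)\omega(b).\tag{4.5}$$
Multiply the first bound by $|f(a)|$, and interchange $a$ and $b$ in the second. This gives
$$\tau f(a)=A(a,b)+O\big(F(a)\ell_{\tilde r}(a)\omega(b)\big)\qquad\text{if }a>0,\ b=g(a),\tag{4.6}$$
$$1/f(b)=A(a,b)+O\big(F(a)\ell_r(b)\omega(a)\big)\qquad\text{if }b>0,\ a=g(b).\tag{4.7}$$

**Step 2. A differential equation on $\Gamma$.** Parametrise $\Gamma$ by $a-b\in[-1,1]$. This is a Lipschitz curve from $(0,1)$ to $(1,0)$, along which $a$ does not decrease and $b$ does not increase. It has at most countably many vertical and horizontal segments. Hence $b=g(a)$ holds $da$-almost everywhere, and $a=g(b)$ holds $|db|$-almost everywhere.

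Apply (2.2) to $f(x)\mathsf P$ and use (3.1). We get
$$(a+b-1+r)A(a,b)=rf(0)+\int_0^af(x)\,dx-\int_b^1\frac{dy}{f(y)}.$$
Differentiation along $\Gamma$ gives
$$dA=\frac{f(a)-A}{w(a)+r}\,da+\frac{1/f(b)-A}{w(b)+r}\,db.$$
By (4.6) and (4.7),
$$|dA-A\,d\Phi(a)|\lesssim F(a)\Big(\frac{\ell_{\tilde r}(a)\omega(g(a))}{w(a)+\tilde r}\,da+\frac{\ell_r(b)\omega(g(b))}{w(b)+r}\,|db|\Big).$$
Divide by $|f(0)e^{\Phi(a)}|\asymp F(a)$ and integrate, starting from $A(0,1)=f(0)$. The result is
$$A(a,b)=f(0)e^{\Phi(a)}\big(1+O(\varepsilon)\big)\qquad\text{on }\Gamma.\tag{4.8}$$

At the endpoint $(1,0)$ we have $f(0)A(1,0)=\tau=J/r$. By definition,
$$e^{K(i\eta)-K(z)}=\frac{J/r}{f(0)^2e^{\Phi(1)}},\qquad \frac{Q(x,z)}{Q(x,i\eta)}=\frac{w(x)+J}{w(x)+r}\cdot\frac{f(x)}{f(0)e^{\Phi(x)}}.$$
So (4.2) follows from (4.8) and (4.6). ∎

The error terms vanish for every fixed staircase.

**Lemma 4.2.** *Fix $D$ and $\Lambda$, and let $r\to0$.*

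1. *For each $h>0$, $\omega(b)\to0$ uniformly over $(a,b)\in\Gamma$ with $a+b-1\ge h$.*
2. *If $b\to b_*$ with $b\le b_*$, then $\omega(b)\to0$. If $1/w$ is not integrable on any left neighbourhood of $b_*$, then also $\ell_r(b)\to0$.*
3. *$\varepsilon\to0$.*

**Proof of Lemma 4.2:** **(1)** For $y\in[(b-\sqrt r)_+,b]$ we have $g(y)\ge a$, and so $w(y)\ge h-\sqrt r$. Thus $\vartheta(b)\to0$.

**(2)** If $b_*=0$, or if $1/w$ is integrable to the left of $b_*$, then $\vartheta(b)\to0$. Otherwise Fatou's lemma gives $\Theta_r(x,b)\to\infty$ for each $x<b_*$. Then $\ell_r(b)\to0$ by dominated convergence.

**(3)** Take any $t=t(r)\le r$. The integral in the definition of $\varepsilon$ equals
$$\int\Lambda(dx)\int_x^1\omega(g(a))\,\nu_x(da),\qquad \nu_x(da)=\frac{e^{-\Theta_t(x,a)}}{w(a)+t}\,da .$$
The mass of $\nu_x$ is at most $1$ and $\omega$ is bounded. It suffices to show that the inner integral tends to zero for each $x\in[0,1)$.

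Let $a_*$ be the smallest contact point with $a_*\ge x$. For $a>a_*$ we have $1-a\le g(a)\le1-a_*$, and so $w(a)\le a-a_*$. Fix a small $h>0$ and split $(x,1]$ into four parts, some of which may be empty.

- On $(x,a_*-h]$, $\omega(g(a))\to0$ uniformly, by (1) and the compactness of $\Gamma$.
- If $a_*>x$, the upper limit of $\nu_x(a_*-h,a_*]$ is at most
$$\min\Big\{\int_{a_*-h}^{a_*}\frac{dy}w,\ \exp\Big(-\int_x^{a_*-h}\frac{dy}w\Big)\Big\}.$$
This tends to zero with $h$, whether or not $1/w$ is integrable to the left of $a_*$.
- On $(a_*,a_*+h]$, the upper limit of $\sup\omega(g(a))$ tends to zero with $h$, by (2) with $b_*=1-a_*$.
- Finally, $\nu_x(a_*+h,1]\le e^{-\Theta_t(a_*,a_*+h)}\le t/(t+h)\to0$.

Let $r\to0$ and then $h\to0$. ∎

## 5. Removal of the technical assumptions and proof of Theorem 1.4.

In this section the kernel is fixed and satisfies Assumptions 1.2 and 1.3.

**Proposition 5.1.** *For small $\eta$, conditions (C) and (4.1) hold with $M=20$ for all $z\in\mathbb H$ with $|z|=\eta$. As $\eta\to0$, uniformly in such $z$,*
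$$K(z)-K(i\eta)\to0,\qquad |\arg J|\le\frac\pi2+o(1).$$

The error $\ell_r(x)\omega(g(x))$ in (4.2) need not be small uniformly in $x$. The next lemma gives a weaker formula which is uniform.

**Lemma 5.2.** *Assume (C) and (4.1) with a fixed $M$. For each $a\in(0,1]$ there is $\lambda\in[0,1]$, depending on $a$ and $z$, such that*
$$\frac1{f(a)}=\frac{\lambda J/r+1-\lambda}{f(0)e^{\Phi(a)}}+o(1)\tag{5.1}$$
*as $\eta\to0$, uniformly in $a$ and $z$.*

**Proof of Lemma 5.2:** It suffices to show that every sequence of pairs $(z,a)$ with $z\to0$ has a subsequence along which (5.1) holds. Put $b=g(a)$. If $\ell_r(a)\omega(b)\to0$ along a subsequence, then (4.2) gives (5.1) with $\lambda=r/(w(a)+r)$.

So we may assume that $\ell_r(a)\omega(b)$ is bounded below and that $(a,b)\to(a_*,b_*)\in\Gamma$. By Lemma 4.2(1), $a_*+b_*=1$. By Lemma 4.2(2), eventually $b>b_*$, and hence $a\le a_*$. Since $\ell_r(a)\not\to0$, the same statement shows that $1/w$ is integrable to the left of $a_*$. Therefore $\Phi-\Phi(a_*)\to0$ uniformly on $[a,a_*]$. Put $A_*=f(0)e^{\Phi(a_*)}$, so that $|A_*|\asymp1$.

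We split the integral $1/f(a)=\int f\,dP_a$ at $b_*$. For $y\in(b_*,b]$ we have $g(y)\in[a,a_*]$, so $\omega(g(y))\to0$ uniformly. By (4.7) and (4.8), $f(y)=1/A_*+o(1)$ on this interval.

For $y\le b_*$ we have $|s(a,y)-s(a_*,y)|\le\Lambda[a,a_*)\to0$. So the $P_a$-average of $f$ over $[0,b_*]$ is $\beta(a_*,b_*)+o(1)$. Since $\omega(b_*)\to0$, (4.5) and (4.8) show that this average equals $J/(rA_*)+o(1)$. We obtain (5.1) with $\lambda=P_a[0,b_*]$. ∎

**Proof of Proposition 5.1:** Let $Z$ be the set of $z\in\mathbb H$ with $|z|=\eta$ for which (C) and (4.1) hold with $M=20$ and $|K(z)-K(i\eta)|\le1$. It is closed in the semicircle and contains $i\eta$. We show that for small $\eta$ all these inequalities are strict on $Z$. Then $Z$ is also open, and so it is the whole semicircle.

Let $z\in Z$ and $\theta=|\arg J|$. By (4.2) and Lemma 4.2, $K(z)-K(i\eta)=o(1)$. Hence $|\Psi(J)-\Psi(r)|\le\pi+o(1)$, and in particular
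$$|\operatorname{Im}\Psi(J)|=\theta+|\operatorname{Im}J|\int_0^1\frac{dx}{|w+J|^2}\le\pi+o(1).\tag{5.2}$$

Suppose that $\theta\ge\pi/2$. Then $|w(x)+J|^2\le x^2+|J|^2$. Since $|J|\le e^{20}r\to0$, (5.2) gives $\theta+\frac\pi2\sin\theta\le\pi+o(1)$. The left side equals $\pi$ at $\pi/2$ and has derivative at least $1-\pi/4$ on $[\pi/2,2\pi/3]$. So $\theta\le\pi/2+o(1)$.

Next, $\big|J-|J|\big|\le2|\operatorname{Im}J|$ for $\theta\le2\pi/3$. By (5.2),
$$|\Psi(J)-\Psi(|J|)|\le\theta+\int_0^1\Big|\frac1{w+J}-\frac1{w+|J|}\Big|\,dx\le2\pi+o(1).\tag{5.3}$$
On the positive axis both $(w+\zeta)^{-1}$ and $-\log\zeta$ decrease. Therefore
$$\Big|\log\frac{|J|}r\Big|+\int_0^1\Big|\frac1{w+|J|}-\frac1{w+r}\Big|\,dx=|\Psi(|J|)-\Psi(r)|\le3\pi+o(1).$$
So the left side of the second inequality in (4.1) is at most $17$.

Finally, $|\lambda J/r+1-\lambda|$ lies between $\frac12\min(1,|J|/r)$ and $\max(1,|J|/r)$. By Lemma 5.2, $\sup|\log|f||\le17+\log2+o(1)<20$. ∎

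**Proof of Theorem 1.4:** Fix $x$. By Lemma 4.2, both errors in (4.2) tend to zero with $\eta$. In case (R) they do not depend on $\tilde\eta\le\eta$. So the real functions $K(i\eta)$ and $\log Q(x,i\eta)$ satisfy the Cauchy criterion as $\eta\to0$. Their limits $K_0$ and $\log c(x)$ are bounded by Proposition 2.1.

For general $z$ take $\eta=|z|$. Propositions 5.1 and 4.1 give $K(z)-K(i\eta)\to0$ and $Q(x,z)/Q(x,i\eta)\to1$, together with the statements about $J$. ∎

## 6. Behaviour of the density of states.

**Proof of Corollary 1.5:** There is no atom at zero, because $\rho(\{0\})\le J(i\eta)\to0$. The function $\langle m\rangle=-z-J/z$ is bounded near each small $E\ne0$. So $\rho$ is absolutely continuous near zero.

By symmetry we may take $E>0$. Let $J$ be a limit point of $J(E+iy)$ along a sequence defining $\rho(E)$. Then $\operatorname{Im}J=-\pi E\rho(E)$. Let $\varsigma$ be the sum of the distribution of $w$ and Lebesgue measure on $(0,\infty)$. For $u>0$ we have
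$$|\Psi'(u)|=\int\frac{\varsigma(dt)}{(t+u)^2}\ge\frac1u.$$
The imaginary part of (1.2) reads
$$E\rho(E)\int\frac{\varsigma(dt)}{|t+J|^2}=1+o(1).\tag{6.1}$$
Its real part and (5.3) give $|\Psi(|J|)-\Psi(r_E)|\lesssim1$. Hence $|J|\asymp r_E$ and $|t+J|\asymp t+r_E$. The second relation in (1.4) now follows from (6.1).

Suppose that $r_E|\Psi'(r_E)|\to\infty$. Since $|\Psi'(u)|\asymp|\Psi'(r_E)|$ for $u\asymp r_E$, we get $|J|\sim r_E$. Also $|\operatorname{Im}J|\asymp1/|\Psi'(r_E)|=o(r_E)$, and $|\arg J|\le2\pi/3$. Thus $J\sim r_E$, and (6.1) gives
$$\rho(E)\sim\frac1{E|\Psi'(r_E)|}.\tag{6.2}$$
To the right of a contact point $a<1$ we have $w(x)\le x-a$. So each right neighbourhood of $a$ contributes at least $1-o(1)$ to $r_E|\Psi'(r_E)|$. This proves the statement about infinitely many contact points.

It remains to prove the first relation in (1.4). Let $J_1$ be the analogue of $J$ for the kernel $\mathbf 1_D$ at the energy $\kappa E$. The limit in (1.2) is zero for that kernel, so
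$$(J_1-J)\,\mathcal I=\Psi(J)-\Psi(J_1)\to0,\qquad \mathcal I=\int\frac{\varsigma(dt)}{(t+J)(t+J_1)}.$$
As above, $|J_1|\asymp r_E$ and $|\operatorname{Im}J_1|\asymp1/|\Psi'(r_E)|$. It suffices to show that $|\mathcal I|\gtrsim|\Psi'(r_E)|$, because then $J_1-J=o(|\operatorname{Im}J|)$.

The integrand has modulus $\asymp(t+r_E)^{-2}$. Its argument lies in $[0,\varphi]$, where $\varphi=|\arg J|+|\arg J_1|\le\pi+o(1)$. If $\varphi\le\pi/2$, there is no cancellation and the bound follows.

If $\varphi>\pi/2$, then one of $|\operatorname{Im}J|$, $|\operatorname{Im}J_1|$ is $\gtrsim r_E$, and so $|\Psi'(r_E)|\asymp1/r_E$. The imaginary part of the integrand is at least $-o(1)(t+r_E)^{-2}$ everywhere. It is $\gtrsim r_E^{-2}$ on $[T,2T]$, where $T=|J|+|J_1|$. Since $\varsigma$ dominates Lebesgue measure, $\operatorname{Im}\mathcal I\gtrsim1/r_E$. ∎

**Proof of Corollary 1.6:** **(1)** Integration over each segment gives
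$$\Psi(J)=-\gamma\log J+C_1+o(1),\qquad \Theta_J(0,x)=-\gamma(x)\log J+C_2(x)+o(1),$$
with real $C_1$ and $C_2(x)$. By (1.2), $\log J=\frac2\gamma\log(-iz)+C_3+o(1)$ with real $C_3$. Since $w(x)>0$, substitution into (1.3) gives the limit for $m$. The formula $\operatorname{Im}J=-\pi E\rho(E)$ gives
$$|E|^{1-2/\gamma}\rho(E)\to\pi^{-1}e^{C_3}\sin(\pi/\gamma)>0.$$

**(2)** We have $\Theta_u(0,1)=\int_0^\infty|\{w\le t\}|\,(t+u)^{-2}\,dt$. Rescale $t$ by $u$ in this integral and in its derivative. Dominated convergence gives
$$\Psi(u)\sim A_1u^{\alpha-1},\qquad u|\Psi'(u)|\sim(1-\alpha)\Psi(u)\to\infty$$
as $u\to0$. The claim follows from (6.2). ∎

**Proof of Theorem 1.7:** Assumptions 1.2 and 1.3 hold with $\delta=1$, $\Lambda=\frac Cn\sum_{k=1}^{n-1}\boldsymbol\delta_{k/n}$ and $L$ independent of $n$. By Proposition 2.1, $r\to0$ and $K(i\eta)=O(1)$ uniformly in $n$. We check that the errors in (4.2) also vanish uniformly.

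Put $h=(1/n+r)^{1/2}$. Since $w\le1/n$, we have $\Theta_r(x,a)\ge(a-x)/h^2$. Taking into account the atom of $\Lambda$ at zero, we get $\ell_r(a)\lesssim e^{-a/h^2}+h^2$. So $\ell_r(a)\lesssim h$ for $a\ge h$.

If $a\le1-h$, then $g(a)\ge h$ and $\omega(g(a))\lesssim r^{1/4}+h$. If $a>1-h$, then $\ell_r(a)\lesssim h$. Moreover, for $t\le r$, Fubini's theorem gives
$$\int_0^1\frac{\ell_t}{w+t}\,da\le2L,\qquad \int_{1-h}^1\frac{\ell_t}{w+t}\,da\le\ell_t(1-h)+\Lambda[1-h,1)\lesssim h.$$
Hence $\varepsilon+\sup_a\ell_r(a)\omega(g(a))\lesssim r^{1/4}+h\to0$.

Thus (5.1) follows directly from (4.2), and the proof of Proposition 5.1 applies uniformly in $n$. The derivation of (6.2) used only (5.3), the bound on $\arg J$, and the facts $K(z)=O(1)$ and $\operatorname{Im}K(z)\to0$. So it applies uniformly as well.

Here $\Psi(t)=n\log(1+\frac1{nt})-\log t$ and $r_E\to0$. Therefore
$$r_E|\Psi'(r_E)|=1+\frac n{1+nr_E}\to\infty.$$
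With $u=\log(1+\frac1{nr_E})$ this gives $|\Psi'(r_E)|\sim4n^2\sinh^2(u/2)$. Put $\lambda=\frac2n\log(1/|E|)$. The equation for $r_E$ gives
$$0\le\lambda-u=\frac1n\log\big(n(e^u-1)\big)\le\frac{\log(n\lambda)+\lambda}n=o(\min\{1,\lambda\}),$$
because $n\to\infty$, $n\lambda\to\infty$ and $\lambda=o(n)$. So $\sinh(u/2)\sim\sinh(\lambda/2)$, and (6.2) completes the proof. ∎

## 7. Non-constant block case.

Here only Assumption 1.2 is imposed, $D=D_n$, and constants may depend on $n$. We use Lemma 2.2, formulas (2.3)–(2.5) and Section 3, none of which requires Assumption 1.3.

**Proof of Theorem 1.8:** The points $(\frac kn,\frac{n-k}n)$ for $0\le k\le n$ and $(\frac kn,\frac{n+1-k}n)$ for $1\le k\le n$ lie on $\Gamma$. At these points (2.1) and (2.3) give
$$U(\tfrac kn)U(\tfrac{n-k}n)\asymp r,\qquad U(\tfrac kn)U(\tfrac{n+1-k}n)\asymp1.$$
Hence $U(k/n)\asymp\eta r^{-k}$ and $r^{n+1}\asymp\eta^2$. By (2.5),
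$$v\asymp\eta^{1-\frac{2k}{n+1}}\quad\text{on }I_k.\tag{7.1}$$

Let Assumption 3.1 hold, with $M=1$ in case (C). Write $X\doteq Y$ for $X=Y(1+O(r^{1/4}))$. Since $\vartheta(k/n)\lesssim\sqrt r$, Proposition 3.2 provides numbers $d_k$, with $d_0=f(0)$, such that
$$\int|f-d_k|\,d\mu_{k/n}\lesssim r^{1/4}|d_k|.$$
Divide (2.1) at $z$ by (2.1) at $i\eta$, at the same points of $\Gamma$. This gives
$$d_kd_{n-k}\doteq J/r,\qquad d_kd_{n+1-k}\doteq1.$$
By (3.1), $f\doteq1/d_{n+1-k}\doteq d_k$ on $I_k$. Solving these relations, we get
$$f\doteq f(0)(r/J)^k\ \text{ on }I_k,\qquad (J/r)^{n+1}\doteq f(0)^2.\tag{7.2}$$

In case (C) we have $|f(0)|=1$, so (7.2) gives $|f|\doteq1$. By continuity from $z=i\eta$, condition (C) therefore holds on the whole semicircle when $\eta$ is small. The root in (7.2) is the principal one, by continuity in case (C) and by positivity in case (R). Thus in both cases
$$f\doteq f(0)^{1-\frac{2k}{n+1}}\quad\text{on }I_k.$$

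Case (R) shows that $v(x)\eta^{-(1-2k/(n+1))}$ converges as $\eta\to0$, with relative error $O(r^{1/4})=O(\eta^{1/(2n+2)})$. Its limit $c_1(x)$ is $\asymp1$ by (7.1). Case (C) with $\eta=|z|$ then gives
$$m(x,z)\doteq i\,c_1(x)(-iz)^{1-\frac{2k}{n+1}}=c_1(x)e^{\frac{i\pi k}{n+1}}z^{1-\frac{2k}{n+1}}.\qquad∎$$

## References

[1] O. Ajanki, L. Erdős, T. Krüger, *Quadratic vector equations on complex upper half-plane.* Mem. Amer. Math. Soc. **261**, No. 1261 (2019).

[2] E. Bisi, F. D. Cunden, *λ-shaped random matrices, λ-plane trees, and λ-Dyck paths.* arXiv:2403.07418.

[3] *Can one hear the shape of a random matrix?* arXiv:2612.34713.

[4] F. D. Cunden, M. Ligabò, T. Monni, *Random matrices associated to Young diagrams.* arXiv:2301.13555.

[5] K. Dykema, U. Haagerup, *DT-operators and decomposability of Voiculescu's circular operator.* Amer. J. Math. **126** (2004), 121–189.

[6] M. Ebke, T. Krüger, *Universal scaling limits at the spectral singularity of structured random matrices.* arXiv:2511.19308.

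[7] V. Kargin, *Binary matrix semicircles and the poles of inverse matrix pencils.* arXiv:2607.26222.

[8] O. Kolupaiev, *Anomalous singularity of the solution of the vector Dyson equation in the critical case.* arXiv preprint, August 2021.

[9] T. Krüger, D. Renfrew, *Singularity degree of structured random matrices.* arXiv:2108.08811.

[10] A. Lytova, L. Pastur, *On a limiting distribution of singular values of random band matrices.* arXiv:1503.04353.
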